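# A Short Proof of the SignSGD Scaling Law: From One Drift Inequality to the Loss Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) describe the loss of SignSGD in power-law linear regression by a scaling law with burn-in, scaling and unstable regimes. We give a short, elementary proof for the discrete algorithm. The main step is that the potential $\cosh(bx)-1$ obeys a linear drift inequality on the whole real line. This removes the need for hitting times and concentration bounds, and it removes the original assumption that the iterates never leave a region of linear drift. The proof covers all capacity and source exponents, as well as finite dimension. One claim needs a correction: the unstable lower bound $\eta^2$ holds for at least one of any two consecutive steps, but can fail at the other. We determine the order of the loss at every step of that regime.

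## 1 INTRODUCTION

SignSGD (Bernstein et al., 2018) is a basic model of coordinate-wise adaptive optimization. Its dynamics have been studied through continuous-time approximations (Xiao et al., 2024; Compagnoni et al., 2024) and in power-law random feature models (Kim et al., 2026). For diagonal linear regression with Hessian-aligned noise, Li et al. (2026) derive a **scaling law** in the learning rate, batch size and number of steps, whose signal exponent is twice that of SGD.

The difficulty is that the expected sign is linear near the optimum and saturates far from it. Li et al. (2026) handle this with two hitting times, Azuma's inequality, a union bound over coordinates and a separate analysis of oscillation. They also assume that a coordinate stays in the linear region once it arrives (their Assumption F.3), while noting that escape has positive probability. The follow-up of Wang et al. (2026) allows learning rate schedules, but its theorem concerns an SDE model in the stable regime. Our comparison with that work is limited to its main text.

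We use a single potential that is quadratic where the drift is linear and exponential where it saturates. Exponential and hyperbolic-cosine potentials are classical (Spencer, 1977; Hajek, 1982; Peres et al., 2010), and Zhang et al. (2025) use a piecewise Lyapunov function for a similar purpose in sub-quadratic SGD. The closest antecedent is Theorem H.4 of Li et al. (2026), which controls oscillating coordinates after a hitting time with the potential $e^{c|x|/\eta}$. Our observation is that a half-angle identity lets $\cosh(bx)-1$ control every coordinate from initialization, with the correct signal and noise terms.

## 2 SETUP

**Notation.** The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, may depend on $\alpha,\beta$ and on constants in the hypotheses. They never depend on $\eta,B,k,d$. The expression $e^{-\Theta(u)}$ means $e^{-cu}$ in an upper bound and $e^{-Cu}$ in a lower bound.

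**Feature-space linear regression.** Let $\mathbf H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The excess risk and the iteration are

$$
\mathcal L(\boldsymbol\theta)=\frac12\sum_{j=1}^d\lambda_j(\theta_j-\theta_j^*)^2,
\qquad
\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta\,\mathrm{sgn}\big(\mathbf H(\boldsymbol\theta_k-\boldsymbol\theta^*)+\boldsymbol\xi_k\big),
\qquad \boldsymbol\theta_0=\mathbf 0.
$$

Here $\eta>0$ is the learning rate, $B\ge1$ is the batch size, and the $\boldsymbol\xi_k\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma/B)$ are independent.

**Assumption 2.1** (Power laws and aligned noise). For some $\alpha,\beta>1$,

$$
\lambda_j\asymp j^{-\beta},\qquad \lambda_j|\theta_j^*|^2\asymp j^{-\alpha},\qquad \Sigma_{jj}\asymp\lambda_j.
$$

This includes $\boldsymbol\Sigma=\mathbf H$. Throughout, we write

$$
\mathcal E_k=\mathbb E[\mathcal L(\boldsymbol\theta_k)],\qquad s=\frac{\alpha-1}{\beta},\qquad \rho=\eta\sqrt B,\qquad \tau=\eta\sqrt B\,k.
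$$

## 3 THE SCALING LAW

We first give the familiar form of the law, with the unstable case corrected.

**Theorem 3.1** (Informal version). *For $\alpha\ge\beta>2$ and large $d$,*

$$
\begin{aligned}
\mathcal E_k&\asymp(1-\eta k)^2, &&\eta k\lesssim1 &&\text{(burn-in)},\\
\mathcal E_k&\asymp\tau^{-2s}+\eta/\sqrt B, &&\eta k\gtrsim1,\ \rho\lesssim1 &&\text{(scaling)},\\
\max\{\mathcal E_k,\mathcal E_{k+1}\}&\asymp\tau^{-2s}+\eta^2, &&\eta k\gtrsim1,\ \rho\gtrsim1 &&\text{(unstable)}.
\end{aligned}
$$

For the full version, fix a constant $M\ge1$ with $|\theta_j^*|\le Mj^{(\beta-\alpha)/2}$ for all $j$. The condition that burn-in has ended is

$$
\eta k\ge 2M\max\big\{1,B^{\frac{\beta-\alpha}{2\alpha}}\big\}. \tag{1}
$$

It implies $k\ge1$ and $\tau\ge2$. Define the number $n$ of learned coordinates, the signal term $S$ and the noise term $N$ by

$$
n=\min\{d,\lfloor\tau^{2/\beta}\rfloor\},\qquad u=\tau n^{-\beta/2},\qquad
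S=n^{1-\alpha}e^{-\Theta(u)},\qquad N=\frac{\eta}{\sqrt B}\sum_{j\le n}j^{-\beta/2}.
$$

Note that $u\ge1$, and that $u\le2^{\beta/2}$ whenever $n<d$.

**Theorem 3.2** (Full version). *Suppose Assumption 2.1 holds.*

- *(a) If $\eta k\le c_0\min\{1,|\theta_1^*|\}$ for a fixed $c_0<1$, then $\mathcal E_k\asymp(1-\eta k)^2$.*
- *(b) If (1) holds and $\rho\lesssim1$, then $\mathcal E_k\asymp S+N$.*
- *(c) If (1) holds and $\rho\lesssim d^{\beta/2}$, then*

$$
\max\{\mathcal E_k,\mathcal E_{k+1}\}\asymp\mathcal E_k+\eta^2\asymp S+N+\eta^2.
$$

**Comparison with the original statements.** Since $n\asymp\min\{d,\tau^{2/\beta}\}$, the two terms have the following orders.

| | $\tau\lesssim d^{\beta/2}$ | $\tau\gtrsim d^{\beta/2}$ |
|---|---|---|
| $S$ | $\tau^{-2s}$ | $d^{1-\alpha}e^{-\Theta(\tau d^{-\beta/2})}$ |
| $N$ for $\beta>2$ | $\eta/\sqrt B$ | $\eta/\sqrt B$ |
| $N$ for $\beta=2$ | $(\eta/\sqrt B)\log\tau$ | $(\eta/\sqrt B)\log(1+d)$ |
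| $N$ for $\beta<2$ | $(\eta/\sqrt B)\,\tau^{2/\beta-1}$ | $(\eta/\sqrt B)\,d^{1-\beta/2}$ |

The case $\tau\lesssim d^{\beta/2}$ gives Theorem 3.1, because $\eta/\sqrt B=\eta^2/\rho$. The formal results of Li et al. (2026) are recovered as follows.

- **Burn-in regime.** Part (a) is their Theorem F.9. As in their proofs, the burn-in threshold must be a small enough constant and the threshold in (1) a large enough one. For example, the loss is still of order one at $\eta k=|\theta_1^*|/2$, however large $B$ is.
- **Scaling regime.** Part (b) gives all six cases of their Theorem F.6, without assuming attractivity or bounded loss. Their formulas display two further factors that do not affect the estimate. The factor $1-\tau^{-(1-2/\beta)}$, for $\beta>2$, is of order one. The factor $d^{\beta/2}/\tau\asymp1/u$, for $\tau\gtrsim d^{\beta/2}$, is absorbed by $e^{-\Theta(u)}$.
- **Unstable regime.** For $\beta>2$, part (c) gives the upper bound of their Theorem F.10 at every step, and its lower bound for at least one of any two consecutive steps. The lower bound is false in general at a single step. Section 4.3 gives a counterexample and determines exactly when the bound holds.

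## 4 DERIVATION OF THE SCALING LAW

### 4.1 ONE-DIMENSIONAL DYNAMICS

Let $\Phi$ be the distribution function of $Z\sim\mathcal N(0,1)$, and let $\kappa=\mathbb E|Z|=\sqrt{2/\pi}$. For each coordinate, set

$$
\delta_k^{(j)}=\theta_k^{(j)}-\theta_j^*,\qquad
a_j=\kappa\lambda_j\sqrt{B/\Sigma_{jj}}\asymp\sqrt B\,j^{-\beta/2},\qquad
h_j=\eta a_j\asymp\rho j^{-\beta/2}.
$$

We drop $j$ in this subsection. From $\delta_k=y$, the error moves by $\pm\eta$ with mean increment $-\eta m(y)$, where $m(y)=2\Phi(ay/\kappa)-1$. The function $m$ is odd and satisfies

$$
\tanh(ay/2)\le m(y)\le ay,\qquad y\ge0. \tag{2}
$$

The upper bound holds because $\Phi'\le\kappa/2$. For the lower bound, put $z=ay/\kappa$. Shifting the Gaussian density gives $\Phi(\pm z)=\frac12e^{-z^2/2}\,\mathbb Ee^{\pm z|Z|}$. By Jensen's inequality, $R:=\Phi(z)/\Phi(-z)\ge e^{\kappa z}=e^{ay}$. Hence $m(y)=(R-1)/(R+1)\ge\tanh(ay/2)$.

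**Lemma 4.1** (Second moments). *Fix $A>0$ and let $k\ge1$. With constants depending only on $A$,*

$$
\mathbb E\delta_k^2\lesssim\delta_0^2e^{-hk/2}+\eta^2\min\{k,1/h\}+\eta^2
\qquad\text{if }|\delta_0|\le\eta k/2+A/a, \tag{3}
$$

$$
\mathbb E\delta_k^2\gtrsim\delta_0^2e^{-Chk}+\eta^2\min\{k,1/h\}
\qquad\text{if }h\le A. \tag{4}
$$

*Proof.* **Upper bound.** Take $0<b\le a$ and $V(y)=\cosh(by)-1$. By (2) and the half-angle identity,

$$
m(y)\sinh(by)\ge\tanh(by/2)\sinh(by)=V(y)\qquad\text{for all }y\in\mathbb R.
$$

The addition formula for $\cosh$ now gives the drift inequality

$$
\begin{aligned}
\mathbb E[V(\delta_{k+1})\mid\delta_k=y]
&=\cosh(by)\cosh(b\eta)-m(y)\sinh(by)\sinh(b\eta)-1\\
&\le e^{-b\eta}V(y)+V(\eta).
\end{aligned} \tag{5}
$$

Iterating, and using $V(\eta)=\frac12(e^{b\eta}-1)(1-e^{-b\eta})$, we obtain

$$
\frac{b^2}{2}\,\mathbb E\delta_k^2\le\mathbb EV(\delta_k)\le e^{-b\eta k}V(\delta_0)+\frac12(e^{b\eta}-1)(1-e^{-b\eta k}). \tag{6}
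$$

If $h\le1$, choose $b=a$. Since $V(y)\le\frac12a^2y^2e^{a|y|}$, $a|\delta_0|\le hk/2+A$ and $e^h-1\le2h$,

$$
\mathbb E\delta_k^2\le e^A\delta_0^2e^{-hk/2}+2\eta^2\min\{k,1/h\}.
$$

If $h>1$, choose $b=1/\eta$. Then $V(\delta_0)\le\frac12e^{k/2+A}$, so $\mathbb E\delta_k^2\le(e^A+2)\eta^2$. This proves (3).

**Lower bound.** We have $\mathbb E[\delta_{k+1}^2\mid\delta_k=y]=y^2+\eta^2-2\eta y\,m(y)$. Put $p=\max\{4/5,\,2\Phi(2A/\kappa)-1\}<1$. Then

$$
0\le\varepsilon:=\frac{2\eta y\,m(y)}{y^2+\eta^2}\le\min\{2h,p\}.
$$

The bound $2h$ follows from (2). For the bound $p$, use $|m(y)|\le p$ when $|y|\le2\eta$, and $2\eta|y|\le\frac45(y^2+\eta^2)$ otherwise. Thus $1-\varepsilon\ge e^{-\varepsilon/(1-\varepsilon)}\ge e^{-Ch}$ with $C=2/(1-p)$, and

$$
\mathbb E\delta_{k+1}^2\ge e^{-Ch}\big(\mathbb E\delta_k^2+\eta^2\big),
\qquad\text{so}\qquad
\mathbb E\delta_k^2\ge\delta_0^2e^{-Chk}+\eta^2\sum_{i=1}^ke^{-Chi}.
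$$

Each of the first $\min\{k,\lceil1/h\rceil\}$ summands is at least $e^{-C(1+A)}$. This proves (4). $\square$

### 4.2 SCALING LAW IN THE THREE PHASES

*Proof of Theorem 3.2.* **Burn-in.** Each coordinate moves at most $\eta k$. Under the hypothesis of (a), every trajectory therefore satisfies

$$
\tfrac12(1-c_0)^2\lambda_1|\theta_1^*|^2\le\mathcal L(\boldsymbol\theta_k)\le\sum_j\lambda_j(|\theta_j^*|^2+1).
$$

Both bounds are of order one, and so is $(1-\eta k)^2$. This proves (a).

From now on assume (1) and $\rho\lesssim d^{\beta/2}$, which covers both (b) and (c). We split the spectrum at $n$, as is standard for SGD (e.g., Lin et al., 2024), and use

$$
h_jk\asymp u\,(n/j)^{\beta/2},\qquad \lambda_j\eta^2/h_j\asymp(\eta/\sqrt B)\,j^{-\beta/2}. \tag{7}
$$

**Upper bound.** For $j\le B^{1/\alpha}$, condition (1) gives $|\theta_j^*|\le\eta k/2$. For $j>B^{1/\alpha}$, we have $a_j|\theta_j^*|\asymp\sqrt B\,j^{-\alpha/2}\le1$. So (3) applies to every coordinate with a common $A$. Since $\sum_j\lambda_j\lesssim1$,

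$$
\mathcal E_k\lesssim\sum_jj^{-\alpha}e^{-h_jk/2}+\sum_j\lambda_j\eta^2\min\{k,1/h_j\}+\eta^2. \tag{8}
$$

For $j\le n$, put $v=(n/j)^{\beta/2}\ge1$. As $uv\ge(u+v)/2$,

$$
j^{-\alpha}e^{-h_jk/2}\le n^{-\alpha}v^{2\alpha/\beta}e^{-c(u+v)}\lesssim n^{-\alpha}e^{-cu}.
$$

These indices thus contribute $O(S)$ to the first sum in (8). By (7), they contribute $O(N)$ to the second.

Indices $j>n$ exist only when $n<d$, in which case $u\asymp1$. Their contributions to the two sums are at most constant multiples of

$$
n^{1-\alpha}\asymp S
\qquad\text{and}\qquad
\eta^2k\,n^{1-\beta}=\frac{\eta}{\sqrt B}\,u\,n^{1-\beta/2}\lesssim N.
$$

Hence $\mathcal E_k\lesssim S+N+\eta^2$.

**Lower bound.** We have $h_n\lesssim1$. This follows from $\rho\lesssim d^{\beta/2}$ if $n=d$, and from $h_nk\asymp u\asymp1$ otherwise. Applying (4) to the indices $n/2<j\le n$ gives

$$
\mathcal E_k\gtrsim n^{1-\alpha}e^{-Cu}. \tag{9}
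$$

For $j\le n$, (7) gives $\min\{k,1/h_j\}\asymp1/h_j$. Use (4) when $h_j\le1$, and $1/h_j<1$ otherwise, to get

$$
N\asymp\sum_{j\le n}\lambda_j\eta^2/h_j\lesssim\mathcal E_k+\eta^2.
$$

Together, the bounds show that

$$
\mathcal E_k+\eta^2\asymp S+N+\eta^2. \tag{10}
$$

**Scaling regime.** If $\rho\lesssim1$, then $\eta^2=\rho\eta/\sqrt B\lesssim N$. Also $\eta^2\lesssim\mathcal E_k$, by (4) with $j=1$. We may therefore drop $\eta^2$ from both sides of (10), which proves (b).

**Unstable regime.** Almost surely, every coordinate moves by exactly $\eta$. Thus $\delta_{k+1}^2\le2\delta_k^2+2\eta^2$ and $\delta_k^2+\delta_{k+1}^2\ge\eta^2/2$. Summing with weights $\lambda_j$ gives $\max\{\mathcal E_k,\mathcal E_{k+1}\}\asymp\mathcal E_k+\eta^2$. With (10), this proves (c). $\square$

### 4.3 INDIVIDUAL STEPS IN THE UNSTABLE PHASE

The proof of the scaling law is complete. We now show why its unstable case involves two steps. The two-step lower bound already appears in Proposition F.4 of Li et al. (2026). It also appears in Singh et al. (2026), who study the lattice structure of SignSGD under multiplicative noise. Wei et al. (2025) treat the related periodicity of quantile SGD.

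Almost surely $\theta_k^{(j)}\in\eta(k+2\mathbb Z)$. Define

$$
r_{j,k}=\mathrm{dist}\big(\theta_j^*,\,\eta(k+2\mathbb Z)\big)\in[0,\eta].
$$

**Proposition 4.2** (Loss at each step). *Suppose Assumption 2.1 and (1) hold, with $\beta>2$, $\rho\gtrsim1$ and $\tau\lesssim d^{\beta/2}$. Then*

$$
\mathcal E_k\asymp\tau^{-2s}+\eta^2\rho^{2/\beta-2}+\sum_j\lambda_jr_{j,k}^2. \tag{11}
$$

*Proof.* **Lower bound.** The first term comes from (9), and the third from $|\delta_k^{(j)}|\ge r_{j,k}$. For the second, let $\ell=\min\{d,\lceil\rho^{2/\beta}\rceil\}\asymp\rho^{2/\beta}$. For $\ell/2<j\le\ell$ we have $h_j\asymp1$, so (4) gives $\mathcal E_k\gtrsim\eta^2\ell^{1-\beta}\asymp\eta^2\rho^{2/\beta-2}$.

**Upper bound.** The coordinates with $h_j\le1$ satisfy $j\ge c\rho^{2/\beta}$. By (3), (7) and the bound on the first sum in (8), they contribute at most a constant times

$$
\tau^{-2s}+\frac{\eta^2}{\rho}\sum_{j\ge c\rho^{2/\beta}}j^{-\beta/2}\lesssim\tau^{-2s}+\eta^2\rho^{2/\beta-2}.
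$$

Now fix a coordinate with $h>1$, and write $r=r_{j,k}$. Either $|\delta_k|=r$ or $|\delta_k|\ge2\eta-r$. Therefore $|\delta_k|<3\eta/2$ implies $|\delta_k|\le3r$.

For larger errors, use (6) with $b=a$, which gives $\mathbb EV(\delta_k)\le\frac12(e^A+e^h)$. The ratio $V(y)/y^2$ increases with $|y|$, and $V(3\eta/2)\gtrsim e^{3h/2}$. Hence

$$
\mathbb E\delta_k^2\le9r^2+\frac{(3\eta/2)^2}{V(3\eta/2)}\,\mathbb EV(\delta_k)
\lesssim r^2+\eta^2e^{-h/2}\lesssim r^2+a^{-2}.
$$

There are $O(\rho^{2/\beta})$ such coordinates, and $\lambda_ja_j^{-2}\asymp1/B=\eta^2\rho^{-2}$. Summing proves (11). $\square$

**When the original formula holds.** The last two terms of (11) are $O(\eta^2)$. So $\mathcal E_k\asymp\tau^{-2s}+\eta^2$ holds exactly when the right side of (11) is $\gtrsim\eta^2$. In particular it holds whenever $r_{1,k}\ge\eta/2$. This happens at least every other step, since $r_{1,k}+r_{1,k+1}=\eta$.

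**A counterexample.** Take $\alpha=\beta>2$, $\lambda_j=j^{-\beta}$, $\theta_j^*=1$ and $\boldsymbol\Sigma=\mathbf H$. Fix an integer $q\ge1$, the learning rate $\eta=1/(2q)$ and any even $k\ge4q$. Then every $r_{j,k}$ is zero. Let $B\to\infty$ with $d\ge\tau^{2/\beta}$. Proposition 4.2 gives $\mathcal E_k\to0$, while $\eta^2$ stays fixed. Thus the bound $\mathcal E_k\gtrsim\eta^2$ cannot hold at every step.

## 5 CONCLUDING REMARKS

The SignSGD scaling law follows from two linear recursions and one split of the spectrum. The recursion for $\cosh(b\delta)-1$ gives the upper bounds, and the recursion for $\delta^2$ gives the lower bounds. Both hold at every position, so there is no need to track when a coordinate enters or leaves the linear region. The argument does rely on a diagonal Hessian and on noise independent of the iterate. It does not address coupled coordinates or momentum.
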